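\documentclass[12pt,reqno,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[mathscr]{euscript}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\med}{median}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\KK}{\mathscr{K}}
\newcommand{\UU}{\mathscr{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\us}{u^{\star}}
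\newcommand{\fs}{f^{\star}}
\newcommand{\hs}{h^{\star}}
\newcommand{\ls}{\lambda_{\star}}
\newcommand{\hh}{\hat{h}_{\lambda}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title[Error Rates for Arbitrary Classes and Non-linear Equations]{Error Rates for Physics-informed Statistical Learning with Arbitrary Classes and Non-linear Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Physics-informed estimators minimise an empirical squared error plus a weighted residual of an equation. Marcondes bounded their error by the complexity of the sub-level sets of the penalty, assuming that the penalty is convex and that the convex hull of the class satisfies a small-ball condition. We prove a bound for an arbitrary class and $m$ arbitrary non-negative penalties, under random design and heavy-tailed noise, which contains that theorem up to absolute constants. It does not pay for the convex hull of the class, and it replaces the small-ball condition by a truncated moment condition that also holds in all uniformly bounded classes. For suitable deterministic weights it has no bias term from the penalties: the error is governed by the hard constraints, imposed on average over mixtures of functions. It follows that one convex penalty attains the small-ball rate of the hard constraint, however misspecified the equation is. With $m$ convex penalties a factor of order $m$ is lost, and we show that this loss is unavoidable. For semilinear heat equations with unknown initial condition and residual $\eta$, the theorem gives the rate $n^{-1/3}+\eta^{3/7}n^{-2/7}$, which is minimax optimal for $n^{-1/3}\le\eta\le1$.
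\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a random point of $\Omega\subset\R^{d}$ with law $\mu$, and let $Y=\us(X)+e$ be a noisy measurement of an unknown function, with $\E[e\mid X]=0$ and $\E Y^{2}<\infty$. Besides $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, we are given an equation $\DD u=g$ that $\us$ is believed to satisfy, at least approximately. The operator $\DD$ need not be linear. We write $\nm{\cdot}$ for the norm of $L_2(\mu)$, and
\[
L(h)=\E(h(X)-Y)^2,\qquad L_n(h)=\frac1n\sum_{i=1}^n(h(X_i)-Y_i)^2 .
\]

Fix a class $\HH\subset L_2(\mu)$ and penalties $\Psi=(\Psi_1,\dots,\Psi_m):\HH\to[0,\infty)^m$. The main example is $m=1$ and $\Psi(h)=\nm{\DD h-g}^2$; further penalties may encode boundary conditions, initial conditions or smoothness. The physics-informed estimator with weights $\lambda\in[0,\infty)^m$ is
\begin{equation}\label{est}
\hh\in\argmin_{h\in\HH}\ \{L_n(h)+\lambda\cdot\Psi(h)\}.
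\end{equation}
Marcondes \cite{Mar} asked two questions about it:
\begin{itemize}
\item[] \textbf{(A):} \textit{How much is lost with respect to minimising $L_n$ under a hard constraint on $\Psi$?}
\item[] \textbf{(B):} \textit{How much is gained with respect to minimising $L_n$ over all of $\HH$?}
\end{itemize}

The main result of that paper, \cite[Theorem~2.4]{Mar}, treats one penalty that is convex on the closed convex hull $\FF$ of $\HH$. It assumes the small-ball condition
\begin{equation}\label{sb}
\Pr\big(|f(X)-h(X)|\ge\kappa\nm{f-h}\big)\ge\epsilon\qquad\text{for all }f,h\in\FF .
\end{equation}
Let $\theta=\kappa^2\epsilon$, let $\fs$ minimise $L$ in $\FF$, let $\hs\in\HH$ be a reference function, and let $\Delta$ bound $L_n(\hs)-L_n(\fs)$ with high probability. Let $r(\rho)$ be the small-ball complexity parameter of
\begin{equation}\label{Frho}
\FF(\rho)=\{f\in\FF:\Psi(f)\le\Psi(\hs)+\rho\}.
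\end{equation}
The hypotheses of the theorem include $\rho>0$, $\fs\in\FF(\rho)$ and
\begin{equation}\label{oldlambda}
\lambda\rho>\theta r^2(\rho)/32+\Delta .
\end{equation}
Its conclusion is that, with high probability, $\hh\in\FF(\rho)$ and
\begin{equation}\label{old}
\nm{\hh-\fs}\le\max\Big\{r(\rho),\Big[\frac{32}{\theta}\Big(\lambda\big(\Psi(\hs)-\inf_{\HH}\Psi\big)+\Delta\Big)\Big]^{1/2}\Big\}.
\end{equation}

This result has four restrictions, of which the first three are pointed out in \cite{Mar}. Convexity of $\Psi$ excludes non-linear equations. Condition \eqref{sb} excludes Sobolev balls and similar classes of infinite dimension. Complexity is measured on $\FF$, which can be far larger than $\HH$. Finally, when $\hs$ does not minimise $\Psi$, a small $\rho$ forces a large $\lambda$ and hence a large second term in \eqref{old}, so the rate $r(0)$ of the hard constraint is in general out of reach. In this paper we remove all four.

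\subsection{The statistics of physics-informed regularization}

Most known rates concern linear equations and particular classes. Kernel estimators were analysed in \cite{DBBB,BBMR}, linear models in \cite{KS}, and Sobolev balls with dependent data in \cite{Sca}. More recently, Doum\`eche \cite{Dou} and Gogolashvili \cite{Gog} determined minimax rates when a linear equation holds only approximately. The first treats elliptic and hyperbolic operators with constant coefficients, and the second treats operators that share an eigenbasis with the kernel. In both papers the upper bounds come from the linear structure of ridge regression. For parabolic and non-linear equations, \cite{Dou} gives only a lower bound.

\subsection{Penalties, constraints and the small-ball method}

The small-ball method is due to Mendelson \cite{Men15}, and was later extended beyond condition \eqref{sb} in \cite{Men21}. Lecu\'e and Mendelson applied it to regularization in convex classes. Their complexity dependent bounds \cite{LM2}, on which \cite{Mar} builds, involve a sub-level set of $\Psi$ at a multiple of $\Psi(\fs)$. Their sharper bounds \cite{LM1} require $\Psi$ to be a norm with large subdifferentials near $\fs$. General penalties can also be treated by peeling, under entropy and tail conditions, at the cost of a term $\lambda\Psi(\hs)$ \cite{vdG}.

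Question \textbf{(A)} has a counterpart in Gaussian denoising, where tuned convex penalties are compared with constraints through subdifferentials and descent cones \cite{FM,OH}. Weighted sums and maxima of several norms are compared, for noiseless recovery, in \cite{KSJ}. These comparisons use convexity and Gaussian randomness, neither of which is assumed here.

\subsection{Main contributions}

\begin{itemize}
\item Theorem \ref{main} bounds the error of \eqref{est} for arbitrary $\HH$ and $\Psi$, under a condition weaker than \eqref{sb}. It contains \eqref{old} up to absolute constants, and for a range of weights the term $\lambda(\Psi(\hs)-\inf_\HH\Psi)$ disappears.
\item Concerning \textbf{(A)}, one convex penalty on a convex class attains the rate of the hard constraint (Corollary \ref{cor}). This can improve on \eqref{old} by a power of $n$ (Proposition \ref{gap}). The worst-case price of $m$ convex penalties is a factor of order $m$ (Proposition \ref{several}).
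\item Concerning \textbf{(B)}, we obtain the minimax rate for semilinear heat equations with unknown initial condition (Proposition \ref{heat}). Here the equation is non-linear, its solution set has infinite dimension, and the class may be non-convex.
\item For one penalty, the weight can be selected from the data (Proposition \ref{select}).
\end{itemize}

\subsection{Paper structure}

Section \ref{S2} introduces the assumptions and states the main theorem. Section \ref{S3} applies it to questions \textbf{(A)} and \textbf{(B)}. Extensions and limitations are discussed in Section \ref{S4}, followed by final remarks in Section \ref{S5} and by the proofs in Section \ref{S6}.

\section{Error rates for arbitrary classes and penalties}\label{S2}

We write $P_n$ for the empirical mean and $|\cdot|$ for the Euclidean norm. Inequalities between vectors, including strict ones, hold in every coordinate. As in \cite{Mar}, all suprema are assumed to be measurable, and we treat them as suprema over countable sets.

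\subsection{Target and reference functions}

Fix a target $\fs\in L_2(\mu)$ such that, with $\xi=\fs(X)-Y$,
\begin{equation}\label{proj}
\E\,\xi\,(h-\fs)(X)\ge0\qquad\text{for all }h\in\HH .
\end{equation}
Both $\us$ and the minimiser of $L$ in $\FF$ have this property. It implies $\nm{h-\fs}^2\le L(h)-L(\fs)$ for $h\in\HH$. Let $\sigma\in[0,\infty]$ be such that $\E\,\xi^2(h-\fs)^2(X)\le\sigma^2\nm{h-\fs}^2$ for all $h\in\HH$. For example, this holds if $\E[\xi^2\mid X]\le\sigma^2$.

\begin{assumption}\label{A1}
A function $\hs\in\HH$ and numbers $\delta'\ge0$ and $\Delta\ge L(\hs)-L(\fs)$ are given, with $\Pr(L_n(\hs)-L_n(\fs)\le\Delta)\ge1-\delta'$.
\end{assumption}

This is \cite[Assumption~2.2]{Mar} at a fixed $n$, where $\Delta$ is denoted by $\Delta_L+d_n$. If $\fs\in\HH$, it holds with $\hs=\fs$ and $\Delta=\delta'=0$.

\subsection{A truncated moment condition}

The next assumption concerns a single scale $r>0$.

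\begin{assumption}\label{A2}
There are $b>0$ and $\theta\in(0,1]$ such that, for every $h\in\HH$ with $\nm{h-\fs}\ge r$, the function $w=r(h-\fs)/\nm{h-\fs}$ satisfies
\[
\E\min\{w^2(X),b^2\}\ge\theta r^2 .
\]
\end{assumption}

Condition \eqref{sb} implies it at every scale, with $b=\kappa r$ and $\theta=\kappa^2\epsilon$. If $|h-\fs|\le B$ for all $h\in\HH$, it holds at every scale and for every $\mu$, with $b=B$ and $\theta=1$. The second case includes balls of $H^s$ with $s>d/2$ and networks with bounded outputs.

\subsection{Mixtures and averaged constraints}

A \emph{mixture} is a finitely supported probability measure $\pi$ on $\HH$. Put
\[
v_\pi=\int(h-\fs)\,d\pi(h),\qquad \Psi(\pi)=\int\Psi(h)\,d\pi(h),
\]
and let $\Pi(r)$ be the convex set of mixtures with $\int\nm{h-\fs}\,d\pi(h)\le r$.

\begin{definition}
A level $t\in\R^m$ is \emph{admissible} if $\Psi(\hs)\le t$ and $\Psi(\pi)<t$ for some mixture $\pi$. The \emph{averaged constraint set} at level $t$ and scale $r$ is
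\[
\KK(t,r)=\{v_\pi:\ \pi\in\Pi(r),\ \Psi(\pi)\le t\}.
\]
\end{definition}

Every $t>\Psi(\hs)$ is admissible. For $m=1$, so is $t=\Psi(\hs)$, unless $\hs$ minimises $\Psi$. If $\HH$ and the penalties are convex, Jensen's inequality shows that $\KK(t,r)$ is exactly the localised hard constraint:
\begin{equation}\label{Kconvex}
\KK(t,r)=\{h-\fs:\ h\in\HH,\ \Psi(h)\le t,\ \nm{h-\fs}\le r\}.
\end{equation}

In general, $\KK(t,r)$ can be much smaller than a ball of $\FF$, because $\Pi(r)$ restricts the average of the distances to $\fs$, and not the distance of the average. Indeed, let
\begin{equation}\label{kh}
k_h=\max\{1,\nm{h-\fs}/r\}.
\end{equation}
Then $\int k_h\,d\pi\le2$ on $\Pi(r)$, so every linear functional $\ell$ satisfies
\begin{equation}\label{star}
\sup_{v\in\KK(t,r)}|\ell(v)|\le2\sup_{h\in\HH}|\ell((h-\fs)/k_h)| .
\end{equation}
The right-hand side involves only the localised star-shaped hull of $\HH-\fs$, as in \cite{BBM}.

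\subsection{Local complexities}

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent random signs, independent of the sample, and let $\xi_i=\fs(X_i)-Y_i$. Consider the random linear functionals
\[
\cR(v)=\frac1n\sum_{i=1}^n\varepsilon_iv(X_i),\qquad
\cM(v)=\frac1n\sum_{i=1}^n\xi_iv(X_i)-\E\,\xi v(X),
\]
and define
\begin{align*}
Q(t,r)&=\E\sup_{v\in\KK(t,r)}|\cR(v)|,\\
M_\delta(t,r)&=\inf\Big\{z\ge0:\ \Pr\Big(\sup_{v\in\KK(t,r)}|\cM(v)|\le z\Big)\ge1-\delta\Big\}.
\end{align*}
The parameters of \cite{Mar,Men15} are defined with the symmetrised version of $\cM$, but their proofs use it only to bound $\cM$. By \cite[Lemma~2.3.7]{VW}, that step costs absolute constants at scales above a constant multiple of $\sigma/(\theta\sqrt n)$. We work with $\cM$ directly.

\subsection{Statement of main result}

Let $c_0=2^{-11}$. When $m=1$, the terms with a factor $m-1$ below are omitted, and $\sigma$ may be infinite.

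\begin{theorem}\label{main}
Let $\HH\subset L_2(\mu)$ be any class and $\Psi:\HH\to[0,\infty)^m$ any map. Let Assumption \ref{A1} hold, let $t$ be admissible and let $\delta\in(0,1)$. Suppose that Assumption \ref{A2} holds at a scale $r>0$ for which $\Delta\le\theta r^2/64$ and
\begin{align}
m\,Q(t,r)+(m-1)\frac{r}{\sqrt n}&\le c_0\,\frac{\theta r^2}{b},\label{C1}\\
m\,M_\delta(t,r)+(m-1)\frac{\sigma r}{\sqrt{n\delta}}&\le c_0\,\theta r^2.\label{C2}
\end{align}
Then there is a deterministic $\ls\in(0,\infty)^m$ such that, with probability at least
\[
1-2\delta-\delta'-\exp\big(-n\theta r^2/(20b^2)\big),
\]
the following holds for all $\lambda=\gamma\ls$ with $\gamma\ge1$:
\begin{equation}\label{resid}
\lambda\cdot\big(\Psi(\hh)-\Psi(\hs)\big)\le\theta r^2/12
\end{equation}
and
\begin{equation}\label{bound}
\nm{\hh-\fs}\le\max\Big\{r,\ \min\Big\{\frac{\gamma r}{8},\Big[\frac3\theta\Big(\lambda\cdot\Psi(\hs)-\inf_{\HH}\lambda\cdot\Psi+\Delta\Big)\Big]^{1/2}\Big\}\Big\}.
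\end{equation}
On the same event, for all $1\le\gamma\le8$,
\begin{equation}\label{tuned}
\nm{\hh-\fs}\le r\qquad\text{and}\qquad L(\hh)-L(\fs)\le2r^2 .
\end{equation}
If $m=1$, one may take
\begin{equation}\label{lstar}
\ls=\frac{\theta r^2}{128\,\omega},\qquad\omega=t-\inf_{\pi\in\Pi(r)}\Psi(\pi)>0,
\end{equation}
and $t-\Psi(\hs)\le\omega\le t-\inf_\HH\Psi$.
\end{theorem}

The level $t$ and the mixtures belong to the analysis only; the estimator is \eqref{est}. Formula \eqref{lstar} explains the absence of a bias term in \eqref{tuned}. The weight is calibrated by how far $\Psi$ can drop within average distance $r$ of the target, whereas \eqref{old} pays for its drop over the whole class.

\begin{remark}\label{approx}
The proof uses only that
\[
L_n(\hh)+\lambda\cdot\Psi(\hh)\le L_n(\fs)+\Delta+\lambda\cdot\Psi(\hs).
\]
The theorem therefore applies to any function whose objective is at most that of $\hs$. It also applies to approximate minimisers, once the optimisation error is added to $\Delta$.
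\end{remark}

\section{Statistical effect of physics-informed penalization}\label{S3}

\subsection{One convex penalty}

Consider the setting of \cite{Mar}: $m=1$, $\Psi$ is convex on $\FF$, condition \eqref{sb} holds, $\theta=\kappa^2\epsilon$, and $\fs$ minimises $L$ in $\FF$. For $\rho\ge0$ with $\fs\in\FF(\rho)$, let $\bar r(\rho)$ be the infimum of those $r>0$ for which
\[
\E\sup_{v}|\cR(v)|\le c_0\kappa\epsilon r\qquad\text{and}\qquad\Pr\Big(\sup_{v}|\cM(v)|\le c_0\theta r^2\Big)\ge1-\delta ,
\]
where $v$ ranges over the elements of $\FF(\rho)-\fs$ of norm at most $r$. As $\FF(\rho)-\fs$ is convex and contains $0$, both conditions hold for all $r>\bar r(\rho)$. This is the parameter $r(\rho)$ of \cite{Mar}, written with $\cM$ and with other absolute constants.

We first recover \eqref{old}. Assume \eqref{oldlambda} with $\bar r(\rho)$ in place of $r(\rho)$, and take $t=\Psi(\hs)+\rho$. By Jensen's inequality, $\KK(t,r)\subset\FF(\rho)-\fs$. For $r$ slightly above $\max\{\bar r(\rho),8\sqrt{\Delta/\theta}\}$, the hypotheses of Theorem \ref{main} hold and $\theta r^2\le64\lambda\rho$. Since $\omega\ge\rho$, we get $\lambda\ge\ls$. Then \eqref{resid} gives $\hh\in\FF(6\rho)$, and \eqref{bound} gives \eqref{old} up to an absolute constant.

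The new feature is that $\rho=0$ is allowed. Taking $t=\Psi(\fs)$ and using \eqref{Kconvex} yields the following.

\begin{corollary}\label{cor}
Let $\HH$ be closed and convex and satisfy \eqref{sb}, and let $\Psi$ be any convex penalty with $\Psi(\fs)>\inf_\HH\Psi$. Fix $r>\bar r(0)$ and put
\[
\omega=\Psi(\fs)-\inf\{\Psi(h):h\in\HH,\ \nm{h-\fs}\le r\}.
\]
With probability at least $1-2\delta-e^{-n\epsilon/20}$,
\[
\nm{\hh-\fs}\le r\qquad\text{for all}\quad\frac{\theta r^2}{128\,\omega}\le\lambda\le\frac{\theta r^2}{16\,\omega}.
\]
\end{corollary}

The quantity $\bar r(0)$ is the small-ball rate \cite{Men15} for minimising $L_n$ under the constraint $\Psi(h)\le\Psi(\fs)$. So the answer to \textbf{(A)}, in the terms of \cite{Mar}, is that a misspecified convex penalty costs only absolute constants, in every such class. The next result shows that this cannot be obtained by optimising \eqref{old}.

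\begin{proposition}\label{gap}
Let $X$ be standard Gaussian in $\R^q$ with $q>n$, let $e$ be standard Gaussian and independent of $X$, and let $\HH$ be the class of linear functions. Let $\us(x)=x_1$ and $\Psi(h)=\nm{\DD h}^2$ with $\DD=\sum_{j}j\,x_j\partial_j$. There are absolute constants $c,C>0$ such that $\bar r(0)\le C(n\delta)^{-2/5}$, while the right-hand side of \eqref{old} is at least $c\,n^{-1/3}$ for all $\lambda,\rho$ satisfying \eqref{oldlambda}.
\end{proposition}

The exponent $2/5$ is the one that spectral calculations give for ridge regression with a smooth target \cite{CDV}. Corollary \ref{cor} reaches it without using that the penalty is quadratic.

\subsection{Several penalties}

Suppose now that $\HH$ is closed and convex and satisfies \eqref{sb}, that $\Psi_1,\dots,\Psi_m$ are convex, and that $\hs=\fs$. Then $M_\delta(t,r)/r$ is non-increasing in $r$. Hence, if $M_\delta(t,r_0)\le c_0\theta r_0^2$, condition \eqref{C2} holds for
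\[
r=2m\Big(r_0+\frac{\sigma}{c_0\theta\sqrt{n\delta}}\Big).
\]
When $n$ is large enough for \eqref{C1}, a weighted sum of the penalties therefore loses a factor of order $m$ with respect to imposing all the constraints. This loss occurs for the actual errors.

\begin{proposition}\label{several}
Let $m,K\ge1$ be integers. There are a finite-dimensional linear class, a law $\mu$ satisfying \eqref{sb} with $\kappa=1/2$ and $\epsilon=1/12$, and $m$ convex penalties, for which $t=\Psi(0)$ is admissible and the following holds. For all large $n$ there is a symmetric noise of variance one, independent of $X$, such that for $\us=0$:
\begin{itemize}
\item[(i)] $M_\delta(t,r)\le6Kr/(\delta\sqrt n)$ for all $r$ and $\delta$, and the minimiser of $L_n$ under $\Psi\le t$ has error at most $24K/(\delta\sqrt n)$ with probability at least $1-\delta-o(1)$;
\item[(ii)] for every $\lambda\in[0,\infty)^m$, the error of $\hh$ is at least $mK/(3\sqrt n)$ with probability at least $1/6$.
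\end{itemize}
\end{proposition}

\subsection{Non-convex classes and non-linear equations}

As a first example, let $\HH$ consist of the combinations of at most $s$ out of $q$ orthonormal functions bounded by $B$. Suppose that $\fs=\us\in\HH$ and $\E[e^2\mid X]\le\sigma^2$. The hull of $\HH$ has dimension $q$, and it is noted in \cite{Mar} that \eqref{old} cannot detect the sparsity. The coefficients of $(h-\fs)/k_h$, however, have $\ell_1$ norm at most $r\sqrt{2s}$. So Assumption \ref{A2} holds with $b=Br\sqrt{2s}$ and $\theta=1$. By \eqref{star}, symmetrisation and the maximal inequality for Rademacher sums,
\[
Q(t,r)\le CBr\sqrt{\frac{s\log(2q)}n},\qquad M_\delta(t,r)\le\frac{CB\sigma r}{\delta}\sqrt{\frac{s\log(2q)}n}.
\]
For any single penalty, Theorem \ref{main} thus gives at worst the usual sparse rate $\sqrt{s\log(2q)/n}$, as soon as $n\ge CB^4s^2\log(2q)$.

Our second example is an evolution equation observed through noisy measurements, with unknown initial condition. Let $\mathbb T=\R/2\pi\mathbb Z$, let $\mu$ be uniform on $\Omega=\mathbb T\times[0,1]$, with points $(x,\tau)$, and let
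\[
\DD u=\partial_\tau u-\partial_x^2u+F(u),\qquad\UU=\{u\in C^2(\Omega):|u|\le1\}.
\]
Here $F$ is Lipschitz on $[-1,1]$ with constant $L_F$, as in the Allen--Cahn and Fisher--KPP equations. Let $g\in L_2(\mu)$ and $\Psi(h)=\nm{\DD h-g}^2$.

\begin{proposition}\label{heat}
Let $\us\in\UU$ and $\E[e^2\mid X]\le\sigma^2$. Let $\HH$ be any subset of $\UU$, let $\hs\in\HH$, and let $\eta>0$ satisfy $\max\{\Psi(\us),\Psi(\hs)\}\le\eta^2$.
\begin{itemize}
\item[(i)] There is $C=C(\sigma,\delta,L_F)$ such that, for
\[
r=C\big(n^{-1/3}+\eta^{3/7}n^{-2/7}+\nm{\hs-\us}\big),\qquad\lambda=\frac{r^2}{128\,\eta^2},
\]
with probability at least $1-4\delta$ every $\hh\in\HH$ that minimises the objective in \eqref{est} to within $1/n$ satisfies $\nm{\hh-\us}\le r$.
\item[(ii)] Let $F(0)=0$, $g=0$ and $n^{-1/3}\le\eta\le1$, and let $e$ be standard Gaussian and independent of $X$. There is $c=c(L_F)>0$ such that every estimator has, for some $\us\in\UU$ with $\Psi(\us)\le\eta^2$, error at least $c(n^{-1/3}+\eta^{3/7}n^{-2/7})$ with probability at least $c$.
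\end{itemize}
\end{proposition}

With $\HH=\UU$ and $\hs=\us$ the two bounds match. No estimator is uniformly consistent over all of $\UU$, so in this example the answer to \textbf{(B)} is that the whole rate is due to the physics. The class may also be any family of smooth periodic networks with values in $[-1,1]$, and the size of the networks does not enter the bound.

\begin{remark}\label{nonconvex}
For non-convex penalties the averaged constraint cannot be replaced by the hard one. Take linear functions $h_a(x)=a\cdot x$ of a standard Gaussian vector in $\R^q$, with $q$ fixed, $\us=0$, independent standard Gaussian noise, and
\[
\Psi(h_a)=(1+|a|^4-2|a|^6)^2 .
\]
Since $\Psi>\Psi(0)=1$ for $0<|a|^2<1/2$, the minimiser of $L_n$ under $\Psi\le1$ equals $0$ with probability tending to one.

Now let $a_{\rm LS}$ be the least squares estimator and $\hat\Sigma$ the sample second moment matrix. Suppose that $h_a$ solves \eqref{est} for some $\lambda$, with $|a|\le|a_{\rm LS}|\le1/2$. Comparing with the function $x_1$, whose penalty is zero, gives $\lambda\le L_n(x_1)=O_P(1)$. Stationarity gives $2\hat\Sigma(a-a_{\rm LS})=-\lambda\nabla_a\Psi$, and $|\nabla_a\Psi|\le C|a|^3$. So $|a-a_{\rm LS}|=O_P(|a_{\rm LS}|^3)$, uniformly in $\lambda$. Thus $\inf_\lambda\nm{\hh}\ge(1-o_P(1))|a_{\rm LS}|$: even a data-dependent weight gains nothing at first order.
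\end{remark}

\section{Extensions and limitations}\label{S4}

Since $\Psi$ is arbitrary, Theorem \ref{main} applies as it stands to residuals computed by quadrature, or at collocation points independent of the sample, and to residuals measured in any norm.

The weight $\ls$ depends on the unknown distribution. For $m=1$, however, \eqref{tuned} holds on an interval that contains a power of two, and a weight can be chosen by the median-of-means rule of \cite{LL}. Let $\mathscr G$ be the set of estimators $\hh$ with $\lambda=2^j$, $|j|\le N$. Let $J\le n$ be an odd integer with $J\ge50\log((2N+1)/\delta)$. From a second, independent sample of size $n$ form $J$ disjoint blocks of size $n_0=\lfloor n/J\rfloor$, and let $L_B$ be the empirical error on block $B$. Define
\[
\tilde h\in\argmin_{h\in\mathscr G}\ \max_{h'\in\mathscr G}\ \med_B\,[L_B(h)-L_B(h')].
\]

\begin{proposition}\label{select}
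Under the assumptions of Theorem \ref{main} with $m=1$, suppose that $2^{-N}\le\ls\le2^N$ and $n_0\theta r^2\ge80b^2+1280\sigma^2/\theta$. Then $\nm{\tilde h-\fs}\le14r/\sqrt\theta$, with the probability in Theorem \ref{main} reduced by $\delta$.
\end{proposition}

The rule uses only $N$ and $\delta$. In particular, it does not need the size of the misspecification. If $\ls$ lies between two powers of $n$, then $N$ of order $\log n$ suffices, and the cost is a term of order $\sqrt{\log\log n/n}$. The same cost was obtained in \cite{Dou} for kernel estimators under sub-Gaussian noise.

\subsection{Limitations}

Theorem \ref{main} is an upper bound. It is sharp in the examples of Propositions \ref{several} and \ref{heat}, but local complexities can overestimate the error at a particular target, and Corollary \ref{cor} compares complexity parameters, as does \cite{Mar}. The penalties in Proposition \ref{several} are of $\ell_1$ type, and we do not know the optimal dependence on $m$ for quadratic penalties. For $m\ge2$ we give no rule for finding $\ls$ from the data. Finally, we do not address how to solve \eqref{est} when it is non-convex.

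\section{Final remarks}\label{S5}

A penalty that is added to the objective sees a constraint only through averages, and this is why $\KK(t,r)$ appears. Suppose that, for some $A\ge0$ and $\lambda\ge0$, the multiplier process is dominated as
\[
|\cM(h-\fs)|\le A\,k_h+\lambda\cdot(\Psi(h)-t)\qquad\text{for all }h\in\HH .
\]
Integrating against mixtures gives $\sup_{\KK(t,r)}|\cM|\le2A$. The proof of Theorem \ref{main} establishes a converse, with weights that do not depend on the sample. No convexity of the class or of the penalties is needed for this. Convexity serves only to identify the averaged constraint with the hard one.

\section{Proof of results}\label{S6}

\subsection{Proof of Theorem \ref{main}}

The splitting of the excess loss into a quadratic part and a multiplier part comes from \cite{Men15,LM2,Mar}. Lemma \ref{lower} below is a standard truncation argument, in the spirit of \cite{BBM,Men21}. Passing to mixtures is the usual way to restore Lagrangian duality in non-convex problems; see \cite{Aga} for an instance in learning. The new step is Lemma \ref{john}, which produces one approximate Lagrange multiplier that serves all linear objectives at once. It replaces the ray argument of \cite{LM2,Mar}. For $m\ge2$ its proof adapts the classical derivation of John's inclusion from the contact points \cite{Ball}.

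\begin{lemma}\label{john}
Let $\Pi$ be a convex set. Let $T:\Pi\to\R^m$ be affine and bounded below, with $T(\pi)<0$ for some $\pi\in\Pi$. There are $\nu\in(0,\infty)^m$, finitely many $\pi_j\in\Pi$ and probability weights $p_j$ such that, for every $\pi\in\Pi$ and every affine $\ell:\Pi\to\R$,
\[
1+\nu\cdot T(\pi)>0\qquad\text{and}\qquad|\ell(\pi)|\le(1+\nu\cdot T(\pi))\,\zeta(\ell),
\]
where
\[
\zeta(\ell)=8mZ(\ell)+8(m-1)\sum_jp_j|\ell(\pi_j)|,\qquad Z(\ell)=\sup_{\pi':\,T(\pi')\le0}|\ell(\pi')| .
\]
If $m=1$, one may take $\nu=1/(2\omega)$ with $\omega=-\inf_\Pi T$.
\end{lemma}

\begin{proof}
Given $\pi$, write $u=T(\pi)$ and $w=1+\nu\cdot u$.

Let $m=1$ and $\nu=1/(2\omega)$, so that $w\ge1/2$. If $u\le0$, then $|\ell(\pi)|\le Z(\ell)\le2wZ(\ell)$. If $u>0$, choose $\pi_0$ with $T(\pi_0)=-\omega'$ and $\omega'\ge\omega/2$. The point $\pi'=(\omega'\pi+u\pi_0)/(\omega'+u)$ satisfies $T(\pi')=0$. Hence
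\[
|\ell(\pi)|\le\Big(1+\frac u{\omega'}\Big)|\ell(\pi')|+\frac u{\omega'}|\ell(\pi_0)|\le\Big(1+\frac{4u}\omega\Big)Z(\ell)\le8wZ(\ell).
\]

Let $m\ge2$. The set $U=T(\Pi)+[0,\infty)^m$ is convex and bounded below, and has $0$ in its interior. Therefore
\[
P=\{y\in\R^m:\ 1+y\cdot u'\ge0\ \text{ for all }u'\in U\}
\]
is a compact convex subset of $[0,\infty)^m$, and it contains a cube $[0,c]^m$ with $c>0$. Let $\{\nu+Sz:|z|\le1\}$, with $S$ symmetric and positive definite, be the ellipsoid of largest volume in $P$. Its centre $\nu$ is interior to $P$, so $\nu>0$. By John's theorem \cite[Theorem~3.1]{Ball}, there are finitely many unit vectors $z_j$ and numbers $c_j>0$ with $\nu-Sz_j\in\partial P$ and
\[
\sum_jc_jz_j=0,\qquad\sum_jc_jz_jz_j^{\top}=I,\qquad\sum_jc_j=m .
\]

Put $x_j=S^{-1}z_j$ and $a_j=2-\nu\cdot x_j$. A hyperplane supporting $P$ at $\nu-Sz_j$ is tangent to the ellipsoid, so $1+x_j\cdot(y-\nu)\ge0$ on $P$. Equivalently,
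\begin{equation}\label{contact}
a_j+y\cdot x_j\ge1\qquad\text{for all }y\in P .
\end{equation}
Taking $y=0$ gives $a_j\ge1$.

We claim that $x_j/a_j\in U$. Otherwise, by separation, some $y\ne0$ satisfies $y\cdot x_j/a_j\le\inf_{u'\in U}y\cdot u'$. This infimum is negative, as $0$ is interior to $U$. Rescale $y$ so that $y\cdot x_j/a_j=-1$. Then $y\in P$ and $a_j+y\cdot x_j=0$, contradicting \eqref{contact}. We can therefore choose $\pi_j\in\Pi$ with $T(\pi_j)\le x_j/a_j$. Since $\sum_jc_ja_j=2m$, the numbers $p_j=c_ja_j/(2m)$ are probability weights.

Now fix $\pi\in\Pi$. The ellipsoid lies in $P$, so $|Su|\le w$. Thus $\beta_j=c_j(w-z_j\cdot Su)$ lies in $[0,2wc_j]$, and John's identities give
\[
\sum_j\beta_j=mw,\qquad\sum_j\beta_jx_j=-u,\qquad1+\sum_j\beta_ja_j=(2m+1)w .
\]
In particular $w>0$, and
\[
\pi'=\frac{\pi+\sum_j\beta_ja_j\pi_j}{(2m+1)w}
\]
is a convex combination of points of $\Pi$ with $T(\pi')\le0$. Solving for $\ell(\pi)$, we obtain
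\[
|\ell(\pi)|\le(2m+1)w\,Z(\ell)+4mw\sum_jp_j|\ell(\pi_j)|\le w\,\zeta(\ell).\qedhere
\]
\end{proof}

\begin{lemma}\label{lower}
Let $W$ be a class of functions with $\E\min\{w^2(X),b^2\}\ge\theta r^2$ for all $w\in W$, and with $\E\sup_{w\in W}|\cR(w)|\le\theta r^2/(32b)$. With probability at least $1-\exp(-n\theta r^2/(20b^2))$, every $w\in W$ satisfies $P_nw^2\ge\theta r^2/2$.
\end{lemma}

\begin{proof}
Assume $W\ne\emptyset$. Let $p=\theta r^2/b^2$ and $\phi(x)=\min\{x^2/b^2,1\}$. By continuity, for each $w$ there is $\alpha_w\in(0,1]$ such that $G_w=\phi(\alpha_ww)$ has mean exactly $p$. As $0\le G_w\le1$, its variance is at most $p$. Let $V=\sup_w\sum_i(p-G_w(X_i))$. The function $\phi$ is $(2/b)$-Lipschitz, so symmetrisation and contraction \cite[Section~11.3]{BLM} give
\[
\E V\le\frac{4n}{b}\,\E\sup_{w\in W}|\cR(w)|\le\frac{np}8 .
\]
Bousquet's inequality \cite{Bou}, for centred functions bounded by $1$ with variance at most $p$, states that
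\[
V\le\E V+\sqrt{2x(np+2\E V)}+x/3
\]
with probability at least $1-e^{-x}$. For $x=np/20$ the right-hand side is at most $np(1/8+8^{-1/2}+1/60)<np/2$. On this event, $P_nw^2\ge b^2P_nG_w\ge b^2p/2$ for all $w\in W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{The weights.} Put $a=\theta r^2/64$, so that $\Delta\le a$ and $\nm{\hs-\fs}\le\sqrt\Delta\le r/8$. Let $\delta_h$ denote the point mass at $h$. If $\pi$ is a mixture with $\Psi(\pi)<t$, then for small $\alpha>0$ the mixture $(1-\alpha)\delta_{\hs}+\alpha\pi$ lies in $\Pi(r)$ and also has penalty below $t$. So Lemma \ref{john} applies to $\Pi(r)$ and $T(\pi)=\Psi(\pi)-t$. Set $\ls=a\nu$. For $m=1$ this is \eqref{lstar}, and the bounds on $\omega$ follow from $\delta_{\hs}\in\Pi(r)$ and $\Psi(\pi)\ge\inf_\HH\Psi$.

\emph{A bound on the whole class.} For a linear functional $\ell$, write $\zeta(\ell)$ for the value of $\zeta$ at the affine map $\pi\mapsto\ell(v_\pi)$. For $h\in\HH$ let $s_h=\nu\cdot(\Psi(h)-t)$ and $\alpha=1/(2k_h)$, with $k_h$ as in \eqref{kh}. The mixture $\pi=\alpha\delta_h+(1-\alpha)\delta_{\hs}$ lies in $\Pi(r)$, and $\nu\cdot T(\pi)\le\alpha s_h$. Also $|\ell(\hs-\fs)|\le\zeta(\ell)/8$, since $T(\delta_{\hs})\le0$. Lemma \ref{john} gives $1+\alpha s_h>0$ and
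\[
\alpha|\ell(h-\fs)|\le(1+\alpha s_h)\zeta(\ell)+\zeta(\ell)/8 .
\]
Therefore, for all $h\in\HH$,
\begin{equation}\label{key}
s_h\ge-2k_h\qquad\text{and}\qquad|\ell(h-\fs)|\le(3k_h+s_h)\,\zeta(\ell).
\end{equation}

\emph{The event.} For $\pi\in\Pi(r)$, Minkowski's inequality gives $\E\cR(v_\pi)^2\le r^2/n$ and $\E\cM(v_\pi)^2\le\sigma^2r^2/n$. The $\pi_j$ and $p_j$ are deterministic. By the Jensen and Markov inequalities, $\sum_jp_j|\cM(v_{\pi_j})|\le\sigma r/\sqrt{n\delta}$ with probability at least $1-\delta$. So \eqref{C2} implies that, with probability at least $1-2\delta$,
\begin{equation}\label{E1}
\zeta(\cM)\le8c_0\theta r^2=a/4 .
\end{equation}
Similarly, \eqref{C1} gives $\E\zeta(\cR)\le8c_0\theta r^2/b$. Consider the deterministic class
\[
W=\{(h-\fs)/k_h:\ h\in\HH,\ \nm{h-\fs}\ge r,\ s_h\le5k_h\}.
\]
By \eqref{key}, $\E\sup_W|\cR|\le8\,\E\zeta(\cR)\le\theta r^2/(32b)$. By Assumption \ref{A2} and Lemma \ref{lower}, with the probability stated in that lemma,
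\begin{equation}\label{E2}
P_nw^2\ge32a\qquad\text{for all }w\in W .
\end{equation}
We work on the intersection of \eqref{E1}, \eqref{E2} and the event in Assumption \ref{A1}. It has the required probability and does not depend on $\gamma$.

\emph{The estimator.} Let $\lambda=\gamma\ls$, $h=\hh$ and $v=h-\fs$, and abbreviate $k=k_h$ and $s=s_h$. Put $D=\lambda\cdot(\Psi(h)-\Psi(\hs))$. Since $\Psi(\hs)\le t$, we have $D\ge\gamma as$. Minimality gives $L_n(h)-L_n(\fs)+D\le\Delta$. Expanding the square and using \eqref{key} and \eqref{E1},
\begin{equation}\label{basic}
P_nv^2+2\E\,\xi v(X)+D\le\Delta+2|\cM(v)|\le\Delta+\frac a2(3k+s).
\end{equation}
The first two terms on the left are non-negative, by \eqref{proj}. If $s>0$, it follows that $as\le a+a(3k+s)/2$, so $s\le2+3k$. Thus $s\le5k$ in all cases, and the right-hand side of \eqref{basic} is at most $\Delta+4ak$.

If $\nm v\le r$, then \eqref{bound} holds, $k=1$ and $D\le5a\le\theta r^2/12$.

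If $\nm v>r$, then $v/k\in W$, so $P_nv^2\ge32ak^2$ by \eqref{E2}. Now \eqref{basic} gives
\[
28ak^2\le\Delta-D .
\]
In particular $D<0$, so \eqref{resid} holds. Since $\nm v=kr$, we also get
\[
\nm v^2\le\frac{64}{28\,\theta}(\Delta-D)\le\frac3\theta\Big(\lambda\cdot\Psi(\hs)-\inf_\HH\lambda\cdot\Psi+\Delta\Big).
\]
Moreover, $-D\le-\gamma as\le2\gamma ak$ by \eqref{key}. Hence $28ak^2\le3\gamma ak$, and $k\le\gamma/8$. This proves \eqref{bound}.

Finally, if $\gamma\le8$, then $\nm v\le r$ by \eqref{bound}, and \eqref{basic} gives $2\E\,\xi v(X)\le5a+2\gamma a\le r^2$. Therefore $L(h)-L(\fs)=\nm v^2+2\E\,\xi v(X)\le2r^2$.
\end{proof}

\subsection{Proof of Proposition \ref{gap}}

Identify a linear function with its coefficient vector. Condition \eqref{sb} holds with absolute constants, $\Psi(a)=\sum_jj^2a_j^2$, $\Psi(\fs)=1$ and $\inf\Psi=0$.

Let $\Psi(\fs+v)\le1$ and $|v|\le r$. Then $\sum_jj^2v_j^2\le-2v_1\le2r$, so $\sum_jv_j^2/d_j\le2$ for $d_j=\min\{r^2,2r/j^2\}$. For $\ell\in\{\cR,\cM\}$ we have $\E\ell(x_j)^2=1/n$. By the Cauchy--Schwarz inequality,
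\[
\E\sup_v\ell(v)^2\le\frac2n\sum_jd_j\le\frac2n\int_0^\infty\min\{r^2,2r/x^2\}\,dx\le\frac{6r^{3/2}}n .
\]
By the Jensen and Markov inequalities, both conditions defining $\bar r(0)$ hold for $r=C(n\delta)^{-2/5}$.

For the lower bound, \eqref{oldlambda} shows that the square of the right-hand side of \eqref{old} is at least $r^2(\rho)\max\{1,1/\rho\}$. By \cite[Section~2.5]{Mar}, $r(\rho)\ge r_M(\rho)$, where $r_M(\rho)$ is the infimum of those $s>0$ for which
\begin{equation}\label{rM}
\sup_{v\in\FF(\rho)-\fs,\ |v|\le s}\Big|\frac1{\sqrt n}\sum_i\varepsilon_i\xi_iv(X_i)\Big|\le\frac\theta{80}\,s^2\sqrt n
\end{equation}
holds with probability at least $1-\delta/4$.

Let $1/n\le\rho\le1$, $k=\lfloor(n\rho)^{1/3}\rfloor$ and $s\le c\sqrt{k/n}$ with $c\le1/2$. Then $(k+1)^2s^2\le\rho$, so $\FF(\rho)-\fs$ contains the ball of radius $s$ in the coordinates $2,\dots,k+1$. The supremum over this ball has the law of $s\chi_k\chi_n/\sqrt n$, where $\chi_k$ and $\chi_n$ are independent chi variables. It exceeds $c's\sqrt k$ with probability at least $1/2$, for an absolute $c'>0$. For small $c$, therefore, \eqref{rM} fails with probability at least $1/2$. This gives $r_M^2(\rho)\ge c''\rho^{1/3}n^{-2/3}$, and so $r_M^2(\rho)/\rho\ge c''n^{-2/3}$.

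For $\rho>1$, monotonicity gives $r_M^2(\rho)\ge c''n^{-2/3}$. For $\rho<1/n$, the same argument with the single function $v=-sx_1\in\FF(0)-\fs$ gives $r_M^2(\rho)\ge c^2/n$, and so $r_M^2(\rho)/\rho\ge c^2$. \qed

\subsection{Proof of Proposition \ref{several}}

Let $q=32m^2K^2$, and split $\{1,\dots,q\}$ into blocks $I_1,\dots,I_m$ of equal size. Let $\iota$ be uniform on $\{1,\dots,q\}$ and let $s_0,\dots,s_q$ be random signs, all independent. Define $X\in\R^{q+1}$ by
\[
X^0=s_0,\qquad X^k=s_k\sqrt{(1+q\mathbf 1\{\iota=k\})/2}\quad(1\le k\le q).
\]
Then $\E XX^\top=I$. Let $\HH$ be the class of linear functions $a\cdot x$. Given $\iota$, the variable $a\cdot X$ is a Rademacher sum of variance at least $|a|^2/2$, whose fourth moment is at most three times the squared variance. The Paley--Zygmund inequality gives \eqref{sb} with $\kappa=1/2$ and $\epsilon=1/12$. Put
\[
\Psi_j(a)=\sum_{k\in I_j}|a_k|+\frac{|1-a_0|}m .
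\]
The level $t=\Psi(0)$ is admissible, as the vector $(1/2,0,\dots,0)$ shows.

Let $e$ take each of the values $\pm\sqrt n$ with probability $1/(2n)$, and the value $0$ otherwise. With $z=n^{-1}\sum_ie_iX_i$ and $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top$,
\[
L_n(a)-L_n(0)=a^\top\hat\Sigma a-2z\cdot a,\qquad\cM(a)=-z\cdot a .
\]
The law of $X$ does not depend on $n$, so the eigenvalues of $\hat\Sigma$ lie in $[1/2,2]$ with probability $1-o(1)$.

(i) If $\Psi(a)\le t$, then $\sum_{k\in I_j}|a_k|\le|a|/m$ for every $j$. Hence $|z\cdot a|\le|a|\,\mathcal N(z)$ for the norm
\[
\mathcal N(z)=|z_0|+\frac1m\sum_j\max_{k\in I_j}|z_k| .
\]
We have $\mathcal N(X)\le1+2^{-1/2}+\sqrt{(1+q)/2}/m\le6K$ and $\E|e|=n^{-1/2}$. So $\E\mathcal N(z)\le6K/\sqrt n$, and Markov's inequality bounds $M_\delta$. When $\hat\Sigma\succeq I/2$, the constrained minimiser satisfies $|a|^2/2\le2z\cdot a$, so $|a|\le4\mathcal N(z)$. This proves (i).

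(ii) Let $\bar\lambda=m^{-1}\sum_j\lambda_j$. At least half of the indices $j$ satisfy $\lambda_j\le2\bar\lambda$. Consider the event that exactly one $e_i$ is non-zero, that the corresponding $\iota_i$ lies in a block with $\lambda_j\le2\bar\lambda$, and that $\hat\Sigma\preceq2I$. Its probability is at least $\frac12(1-1/n)^{n-1}-o(1)$, which exceeds $1/6$ for large $n$, uniformly in $\lambda$. On this event,
\[
|z_0|=n^{-1/2},\qquad|z_{\iota_i}|=A\coloneqq\sqrt{(1+q)/(2n)}\ge4mK/\sqrt n .
\]
Let $a$ be a penalized minimiser. If $|a|\ge1$, the claim holds for large $n$. Otherwise $a_0<1$, and the optimality conditions give
\[
2(\hat\Sigma a-z)_0=\bar\lambda,\qquad2|(\hat\Sigma a-z)_{\iota_i}|\le2\bar\lambda .
\]
So $|\hat\Sigma a|\ge\bar\lambda/2-n^{-1/2}$ and $|\hat\Sigma a|\ge A-\bar\lambda$. Adding twice the first inequality to the second gives $3|\hat\Sigma a|\ge A-2n^{-1/2}\ge A/2$. Hence $|a|\ge A/12\ge mK/(3\sqrt n)$. \qed

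\subsection{Proof of Proposition \ref{heat}}

(i) We may assume $r\le2$, since no error exceeds $2$. We apply Theorem \ref{main} with $\fs=\us$, $b=2$, $\theta=1$ and $t=2\eta^2$. Then $\eta^2\le\omega\le2\eta^2$, so $\lambda/\ls\in[1,2]$. By the Markov and Chebyshev inequalities and Remark \ref{approx}, we may take $\delta'=\delta$ and
\[
\Delta=\frac{2\nm{\hs-\us}^2}\delta+2\sigma\nm{\hs-\us}\sqrt{\frac2{n\delta}}+\frac1n .
\]
For large $C$ we have $\Delta\le r^2/64$ and $\exp(-nr^2/80)\le\delta$. It remains to check \eqref{C1} and \eqref{C2}.

Let $\mathcal A=\partial_\tau-\partial_x^2$. Every $h\in\HH$ satisfies
\[
\nm{\mathcal A(h-\us)}\le\sqrt{\Psi(h)}+\eta+L_F\nm{h-\us}.
\]
Averaging over a mixture shows that each $v\in\KK(t,r)$ is a $C^2$ function with
\[
|v|\le2,\qquad\nm v\le r,\qquad\nm{\mathcal Av}\le\beta\coloneqq3\eta+(1+L_F)r .
\]

Let $(\phi_k)_{k\in\mathbb Z}$ be the real trigonometric basis, orthonormal for the uniform law on $\mathbb T$, with $-\phi_k''=k^2\phi_k$. Let $\chi_0=1$ and $\chi_l(\tau)=\sqrt2\cos(\pi l\tau)$ for $l\ge1$. Write the $k$th coefficient of $v(\cdot,\tau)$ as $c_k\exp(-k^2\tau)+w_k(\tau)$ with $w_k(0)=0$, and let $w_{kl}=\int_0^1w_k\chi_l$. Then $\sum_kc_k^2\le4$ and
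\begin{align*}
\beta^2\ge\sum_k\int_0^1(w_k'+k^2w_k)^2&=\sum_k\Big[\int_0^1\big((w_k')^2+k^4w_k^2\big)+k^2w_k(1)^2\Big]\\
&\ge\sum_{k,l}(k^4+l^2)w_{kl}^2 .
\end{align*}
For $\Lambda\ge1$, at most $6\Lambda^{3/2}$ pairs satisfy $k^4+l^2\le\Lambda^2$. Summing over dyadic ranges gives
\[
\sum_{k^4+l^2>\Lambda^2}(k^4+l^2)^{-1}\le C'\Lambda^{-1/2}.
\]
With $\psi_k(x,\tau)=\exp(-k^2\tau)\phi_k(x)$, we thus have
\[
v=\sum_kc_k\psi_k+\sum_{k,l}w_{kl}\,\phi_k\chi_l .
\]
Both series converge uniformly: the first because $v(\cdot,0)\in C^2$, and the second by the Cauchy--Schwarz inequality. The $\psi_k$ are orthogonal, and $\nm{\psi_k}^2\le1/(2k^2)$ for $k\ne0$.

Take $K=2/r\ge1$ and $\Lambda=\beta/r\ge1$. Let $v^{(1)}$ be the part of the first series with $|k|>K$, and $v^{(2)}$ the part of the second with $k^4+l^2>\Lambda^2$. Each has norm at most $r$. So $v-v^{(1)}-v^{(2)}$ has norm at most $3r$, and it lies in a fixed space of dimension at most $3K+6\Lambda^{3/2}$.

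For $\ell\in\{\cR,\cM\}$ and any fixed $f$, we have $\E\ell(f)^2\le\sigma_1^2\nm f^2/n$ with $\sigma_1=\max\{1,\sigma\}$. Applying the Cauchy--Schwarz inequality to each of the three pieces,
\begin{align*}
\E\sup_{v\in\KK(t,r)}\ell(v)^2&\le\frac{3\sigma_1^2}n\Big[9r^2(3K+6\Lambda^{3/2})+\sum_{|k|>K}\frac2{k^2}+C'\beta^2\Lambda^{-1/2}\Big]\\
&\le\frac{C''\sigma_1^2}n\big(r+r^{1/2}\beta^{3/2}\big).
\end{align*}
Since $r\ge Cn^{-1/3}$ and $r\ge C\eta^{3/7}n^{-2/7}$, this is at most $c_0^2\delta r^4/4$ for large $C$. Conditions \eqref{C1} and \eqref{C2} follow from the Jensen and Markov inequalities.

(ii) We use the following consequence of Assouad's lemma \cite[Theorem~2.12]{Tsy}. Suppose that $\varphi_1,\dots,\varphi_N$ satisfy
\[
c_1|z|^2/n\le\Big\lVert\sum_jz_j\varphi_j\Big\rVert^2\le C_1|z|^2/n\qquad\text{for all }z\in\R^N .
\]
Then every estimator has, for some $\us=\sum_jz_j\varphi_j$ with $z\in\{0,1\}^N$, squared error at least $c_2N/n$ with probability at least $c_2$, where $c_2=c_2(c_1,C_1)>0$. Indeed, neighbouring hypotheses have Kullback--Leibler divergence at most $C_1/2$. So the Hamming error of the nearest vertex has worst-case expectation of order $N$, and it never exceeds $N$. We construct two such families inside $\{u\in\UU:\Psi(u)\le\eta^2\}$.

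First let $N=K=\lceil n^{1/3}\rceil$, and let $\mathsf F(x)=\sum_{|k|<K}(1-|k|/K)\exp(ikx)\ge0$ be the Fej\'er kernel. For $1\le j\le K$ put
\[
f_j(x)=K^{-1}\cos(2Kx)\,\mathsf F(x-2\pi j/K).
\]
Then $\sum_j|f_j|\le1$, and all frequencies of $f_j$ have modulus between $K$ and $3K$. Parseval's identity for the discrete Fourier transform shows that the squared $L_2(\mathbb T)$ norm of $\sum_jz_jf_j$ lies between $|z|^2/(8K)$ and $|z|^2/K$. Let $\varphi_j$ solve $\mathcal A\varphi_j=0$ with initial value $c_3f_j$, where $0<c_3\le1$. Then $\nm{\sum_jz_j\varphi_j}^2$ is of order $c_3^2|z|^2/K^3$, as required. Each hypothesis $u$ has $|u|\le1$ by the maximum principle, and $\nm{\DD u}\le L_F\nm u\le C'L_Fc_3/K\le\eta$ for small $c_3$. This family gives $N/n\ge n^{-2/3}$.

Next let $K=\lceil(n\eta^2)^{1/7}\rceil$, and split $\Omega$ into $N=K^3$ boxes of sides $2\pi/K$ and $K^{-2}$. Let $\varphi_j$ be a fixed smooth bump, rescaled to be supported in the $j$th box and to have height $H=c_4\sqrt{K^3/n}$. The $\varphi_j$ are orthogonal, with squared norms of order $c_4^2/n$. As $n\eta^2\ge1$, each hypothesis satisfies
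\[
\nm{\DD u}\le C'(K^2+L_F)H\le\eta\qquad\text{and}\qquad|u|\le H\le1
\]
for small $c_4$. This family gives $N/n\ge\eta^{6/7}n^{-4/7}$. The larger of the two bounds proves (ii). \qed

\subsection{Proof of Proposition \ref{select}}

Condition on a first sample in the event of Theorem \ref{main}. The grid meets $[\ls,2\ls]$, so some $h_0\in\mathscr G$ satisfies \eqref{tuned}. Write $\mathcal E_B(h)=L_B(h)-L_B(\fs)$, and let $P_B$ and $\cM_B$ be the versions of $P_n$ and $\cM$ on block $B$.

Fix $h\in\mathscr G$ and let $v=h-\fs$. By Chebyshev's inequality, $|\cM_B(v)|\le\theta k_hr^2/8$ except with probability at most $64\sigma^2/(n_0\theta^2r^2)$. If $\nm v\ge r$, apply the same inequality to $\min\{v^2/k_h^2,b^2\}$, whose variance is at most $b^2$ times its mean. This gives $P_Bv^2\ge\theta\nm v^2/2$ except with probability at most $4b^2/(n_0\theta r^2)$. The two probabilities add up to at most $1/20$. Outside these events, by \eqref{proj},
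\[
\mathcal E_B(h)\ge-r^2,\qquad\text{and}\qquad\mathcal E_B(h)\ge\theta\nm v^2/4\ \text{ if }\nm v\ge r .
\]
For $h_0$, Markov's inequality also gives $P_Bv^2\le20r^2$, and hence $\mathcal E_B(h_0)\le23r^2$, outside a further event of probability $1/20$.

Each candidate thus satisfies its inequalities on a given block with probability at least $9/10$. By Hoeffding's inequality and a union bound, with probability at least $1-(2N+1)\exp(-J/50)\ge1-\delta$, every candidate does so on at least $4J/5$ blocks. Any two candidates then share a majority of good blocks. The criterion at $h_0$ is therefore at most $24r^2$, and so is the criterion at $\tilde h$. If $\nm{\tilde h-\fs}\ge r$, then
\[
\frac\theta4\nm{\tilde h-\fs}^2-23r^2\le\med_B\,[L_B(\tilde h)-L_B(h_0)]\le24r^2 .
\]
Hence $\nm{\tilde h-\fs}^2\le188r^2/\theta$, which proves the claim. \qed

\end{document}
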